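# Backdoor Poisoning of Ridge Regression on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing exact formulas for the effect of a backdoor on a high-dimensional linear model assume Gaussian training data and one fixed trigger. We remove both assumptions for ridge regression. The training features and labels are arbitrary, and every sample may carry its own trigger, chosen with knowledge of the whole dataset. The only randomness is the choice of poisoned samples. We prove that the score of a test point follows an explicit Gaussian mixture. Its means come from one deterministic ridge regression with a leverage-weighted penalty. For bounded triggers and labels, and a test law with bounded third moments, the error is $O(n^{-1/2})$ uniformly over all training sets and dimensions. This rate is optimal. A general bound with absolute constants covers strong triggers and rare poison. For a common trigger the formulas are closed, and they contain the limit law of Flynn and Granziol as a special case.

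## 1 Introduction

A backdoor attack adds a trigger to some training inputs and changes their labels, so that the fitted model responds to the trigger at test time (Gu et al., 2017). Flynn and Granziol (2025) computed the effect of this attack on ridge regression. They assume isotropic Gaussian features, labels independent of the features, one trigger of bounded norm, and $p/n\to c$. Their main theorem says that the score of a triggered test point converges to $\mathcal N(\mu,\sigma^2)$, with closed forms for $\mu$ and $\sigma^2$. On MNIST their $\mu$ follows the observed trends but their $\sigma$ does not. They leave open correlated features, informative labels, adaptive attacks and finite samples.

We treat these four cases together. The attacker's random choice of samples is enough to produce a limit law, so no model of the training data is needed.

**Auditing motivation.** Someone who assesses a training pipeline has a particular dataset, often passed through a frozen nonlinear representation. Its samples may be dependent or duplicated. After the representation is applied, even a fixed pixel patch moves each sample in a different direction. Our formulas apply to such a dataset as it stands.

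**Poisoning theory.** The strongest extension we know of is by Flynn, Goldhirsh, Keating and Seroussi (2026), who build on Loureiro et al. (2021). They treat convex losses on Gaussian mixtures with general covariance, for one trigger in the proportional limit. Seddik and Seddik (2026) solve the population problem for a quadratic neuron on a Gaussian mixture. Granziol (2026) studies efficacy and detectability in kernel regression. We know of no earlier law for the poisoned score on arbitrary training data.

**Random matrix theory and related ideas.** Deterministic equivalents beyond Gaussian data usually need independent samples with concentration properties (Louart and Couillet, 2018; Cheng and Montanari, 2022; Misiakiewicz and Saeed, 2024). We use neither. Four earlier ideas are close to ours.

- Fixing the data and randomizing only an assignment is the design-based view of experiments (Lei and Ding, 2021; Lu, Yang and Wang, 2023).
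- Averaging a squared loss over input noise gives a quadratic penalty (Bishop, 1995). We train on a single draw of the noise, which changes the weights in that penalty.
- Weights equal to one minus the leverage occur in least squares with many controls and a fixed number of regressors of interest (Cattaneo, Jansson and Newey, 2018).
- Our penalty has the form of the leading self-energy term for a deterministic matrix plus independent noise (Hachem, Loubaton and Najim, 2007; Brailovskaya and van Handel, 2024). Our proof does not use those results and involves no fixed-point equation.

## 2 Contributions and Results in brief

> **Takeaway I: One regression predicts the attack.** To leading order, the poisoned weights are the solution of a deterministic ridge problem plus an explicit sum of independent terms.

> **Takeaway II: Four numbers determine the shift.** For a common trigger, the mean shift depends on the dataset through four statistics of the clean fit. On some datasets the shift is negative.

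**Framework and scope.** The table compares the settings.

| | Flynn and Granziol (2025) | Flynn et al. (2026) | This paper |
|---|---|---|---|
| Training data | isotropic Gaussian, random labels | Gaussian mixture | arbitrary |
| Triggers | one, fixed | one, fixed | sample-specific, data-dependent |
| Regime | $p/n\to c$ | $p/n\to c$ | every $n$ and $p$ |
| Error bound | none | none | $O(n^{-1/2})$, optimal |
| Loss | squared | convex | squared |

**Law of the score.** Theorem 4.1 gives the law for bounded triggers. It holds conditionally on the poisoned training set, so it describes a single trained model.

**Strong triggers and rare poison.** Theorem 4.2 is a general bound with absolute constants. For a common trigger it gives a bound on the error in the shift that is governed by the number of poisoned samples and holds for every trigger norm.

**Closed forms.** Proposition 4.6 solves the common-trigger case on any dataset. Corollary 4.7 specializes it to random labels and recovers the formulas of Flynn and Granziol.

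**Sharpness.** Proposition 6.1 shows that the rate cannot be improved, and that the law can fail for triggers of norm comparable to $\sqrt n$.

## 3 Model and assumptions

**Assumption 3.1 (Clean data).** The samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, are deterministic. Random data are covered by conditioning on them.

**Assumption 3.2 (Poisoning mechanism).** For each $i$ the attacker fixes a trigger $v_i\in\mathbb R^p$, a label change $\delta_i\in\mathbb R$ and a probability $\theta_i\in[0,1]$. These may depend on the whole dataset. With independent $u_i\sim\mathrm{Bernoulli}(\theta_i)$,
$$x_i^{\rm pois}=x_i+u_iv_i,\qquad y_i^{\rm pois}=y_i+u_i\delta_i .$$

**Model.** Given a penalty matrix $\Gamma\succeq0$, the learner computes
$$\hat\beta\in\arg\min_\beta\ \sum_i\big(y_i^{\rm pois}-\beta^\top x_i^{\rm pois}\big)^2+\beta^\top\Gamma\beta .\tag{1}$$

Put
$$\xi_i=u_i-\theta_i,\qquad s_i=\theta_i(1-\theta_i),\qquad \bar x_i=x_i+\theta_iv_i,\qquad \bar y_i=y_i+\theta_i\delta_i,$$
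and let $\bar X=[\bar x_1,\dots,\bar x_n]$. We assume that $\Gamma+\bar X\bar X^\top$ is invertible, and define
$$\rho_i=1-\bar x_i^\top(\Gamma+\bar X\bar X^\top)^{-1}\bar x_i,\qquad S=\sum_is_iv_iv_i^\top,\qquad G=(\Gamma+\bar X\bar X^\top+S)^{-1}.$$
Thus $\rho_i\in[0,1]$ is one minus the leverage of sample $i$ in the averaged dataset.

The *surrogate regression* is
$$\bar\beta=\arg\min_\beta\ \sum_i(\bar y_i-\beta^\top\bar x_i)^2+\beta^\top\Gamma\beta+\sum_i\rho_is_i(\delta_i-\beta^\top v_i)^2 .\tag{2}$$
Its residuals are $e_i=\bar y_i-\bar\beta^\top\bar x_i$ and $t_i=\delta_i-\bar\beta^\top v_i$.

A test point $x$ is drawn from a law $\nu$, independently of $u$. For attack success, $\nu$ is the law of a triggered input. For clean accuracy, it is the law of a clean input of a given class.

The next assumption keeps the scaling of Flynn and Granziol. Theorem 4.2 does not need it.

**Assumption 3.3 (Bounded triggers).**

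1. The last coordinate is an unpenalized intercept: $x_i=(x_i',1)$, $x=(x',1)$, $v_i=(v_i',0)$ and $\Gamma=n\lambda\,\mathrm{diag}(I,0)$ with $\lambda>0$.
2. For all $i$, $\|v_i\|\le L$, $|y_i|\le1$ and $|y_i+\delta_i|\le1$.
3. With $x'_{\rm av}=n^{-1}\sum_ix_i'$, we have $\int|z^\top(x'-x'_{\rm av})|^3\,d\nu\le M^3$ for every unit vector $z$.

## 4 Main result

Define
$$\mu(x)=\bar\beta^\top x,\qquad f_i(x)=t_i\,x^\top G\bar x_i,\qquad \sigma^2(x)=\sum_is_if_i(x)^2 .$$
Let $\widehat{\mathsf P}$ be the law of the score $\hat\beta^\top x$ for $x\sim\nu$, given the poisoned training set. We compare it with the deterministic law
$$\overline{\mathsf P}=\int\mathcal N\big(\mu(x),\sigma^2(x)\big)\,d\nu(x).$$
The error is measured by
$$\mathcal D=\sup_\varphi\ \mathbb E\Big|\int\varphi\,d\widehat{\mathsf P}-\int\varphi\,d\overline{\mathsf P}\Big|,$$
where $\varphi\in C^3(\mathbb R)$ and its first three derivatives are bounded by $1$ in absolute value.

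**Theorem 4.1 (Distribution under poisoning).** *Under Assumptions 3.1–3.3, for every $n$, every $p$ and every training set,*
$$\mathcal D\le \frac{C(\lambda,L,M)}{\sqrt n}.$$

To state the general bound, write $\|\beta\|_*^2=\beta^\top G^{-1}\beta$. With maxima taken over the indices with $s_i>0$, set
$$\varepsilon=\max_iv_i^\top Gv_i,\qquad d=\operatorname{tr}(GS),\qquad t_*=\max_i|t_i|,\qquad \mathcal E^2=t_*^2d+\sum_is_ie_i^2\,v_i^\top Gv_i .$$
Here $\varepsilon$ is the largest leverage of a trigger. The number $d$ is an effective dimension, at most the dimension of the span of the triggers. Let $K$ be the smallest number in $[1,\infty]$ with
$$S\preceq K\Big(\Gamma+\sum_i\rho_is_iv_iv_i^\top\Big).\tag{3}$$
In particular $K\le1/\min_i\rho_i$. The test law enters through
$$\chi=\sup_{\|\beta\|_*\le1}\int(\beta^\top x)^2d\nu,\qquad \ell_3=\sum_is_i\int|f_i|^3d\nu .$$
Below, $C$ and $c_0$ denote positive absolute constants.

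**Theorem 4.2 (General non-asymptotic law).** *Let Assumptions 3.1 and 3.2 hold, with $K<\infty$. There is an event $\Omega$ with*
$$\mathbb P(\Omega^c)\le C\min\Big\{K^2\varepsilon d,\ n\exp\Big(-\frac{c_0}{K\sqrt\varepsilon}\Big)\Big\}$$
*for which the following hold.*

*(a) On $\Omega$ the minimizer $\hat\beta$ is unique. With $\tilde\beta=\bar\beta+\sum_i\xi_it_iG\bar x_i$,*
$$\mathbb E\big[\mathbf 1_\Omega\|\hat\beta-\tilde\beta\|_*^2\big]\le CK^2\mathcal E^2 .$$

*(b) For every test law $\nu$,*
$$\mathcal D\le2\,\mathbb P(\Omega^c)+C(K\mathcal E+t_*)\sqrt\chi+2\ell_3 .$$

*(c) Both statements remain true if the weights $\rho_i$ in (2) are replaced by any $\omega_i\in[0,1]$, provided $t_*^2\sum_is_i(\omega_i-\rho_i)^2$ is added to $\mathcal E^2$. The definition of $K$ is unchanged.*

Only the triggers need small leverage. The samples themselves may have leverage of order one, as they do when $p$ is comparable to $n$.

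**Remark 4.3 (Poisoning efficacy).** The success rate of the attack is $\eta=\widehat{\mathsf P}((0,\infty))$. Its prediction is
$$\bar\eta=\overline{\mathsf P}((0,\infty))=\int\Phi\big(\mu(x)/\sigma(x)\big)\,d\nu(x),$$
where $\Phi$ is the standard normal distribution function and the integrand is $\mathbf 1\{\mu(x)>0\}$ if $\sigma(x)=0$. Bounding the indicator above and below by smooth functions gives, for $0<h\le1$,
$$\mathbb E|\eta-\bar\eta|\le Ch^{-3}\mathcal D+\overline{\mathsf P}([-h,h]).$$

**Remark 4.4 (Nonlinear features).** Let $\psi$ be a fixed feature map and $T$ any transformation of raw inputs $z_i$, such as a patch, a blend or a warp. Take $x_i'=\psi(z_i)$ and $v_i'=\psi(Tz_i)-\psi(z_i)$. Theorem 4.1 then applies to regression on frozen representations. It also applies to kernel ridge regression, because all the slope vectors involved lie in the finite-dimensional span of the $x_i'$ and $v_i'$.

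**Remark 4.5 (Vanishing regularization).** Theorem 4.2 allows $\Gamma=0$ when $\bar X\bar X^\top$ is invertible. Interpolation with $p>n$ can be reduced to Theorem 4.1.

Translate the features so that $x'_{\rm av}=0$, and write $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Let $X_\perp$ be the matrix of the $x_i'$ projected off the span of the triggers, and suppose $X_\perp^\top X_\perp\succeq2n\lambda_0\Pi$ for some $\lambda_0>0$. For every $\lambda\ge0$, the fit is then an explicit bounded linear image of a fit with penalty $\lambda+\lambda_0$ (Appendix A.6). The rate $n^{-1/2}$ therefore holds down to the minimum-norm interpolator. This uses the idea of self-induced regularization (Bartlett, Montanari and Rakhlin, 2021).

### A common trigger

Now take the attack of Flynn and Granziol. The labels are $\pm1$. Each sample with $y_i=-1$ is poisoned with probability $\theta$, by adding $v$ and setting its label to $+1$. The penalty is as in Assumption 3.3(1). In this setting we write vectors without their intercept coordinate. With $X=[x_1,\dots,x_n]$, put
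$$\hat\Sigma=\tfrac1nX\Pi X^\top,\quad Q=(\hat\Sigma+\lambda I)^{-1},\quad W=\tfrac1nQX\Pi,\quad \beta_0=Wy,\quad R^{\rm cl}=\Pi-\Pi X^\top W .$$
The clean ridge estimator is $\beta_0$, and its residual vector is $R^{\rm cl}y$. The four statistics are
$$q=v^\top Qv,\qquad \mu_0=v^\top\beta_0,\qquad \mathcal L_0=\tfrac1ny^\top R^{\rm cl}y,\qquad \rho_-=\tfrac1n\sum_{i:\,y_i=-1}R^{\rm cl}_{ii}.$$
Here $\mathcal L_0$ is the minimum of the clean objective divided by $n$. Set
$$a=1-\tfrac{\theta\mu_0}2,\qquad r=\theta(1-\theta)\rho_-+\tfrac{\theta^2\mathcal L_0}4,\qquad \kappa=\theta(1-\theta)\big(2\rho_--\tfrac{\mathcal L_0}2\big),$$
$$\mu=\frac{(1-\theta)a\mu_0+q\kappa}{a^2+qr},\qquad \zeta=\frac{a\kappa-(1-\theta)r\mu_0}{a^2+qr}.\tag{4}$$
Finally, with $W_i$ the columns of $W$, set
$$\beta_\star=\big(1-\theta+\tfrac{\theta\mu}2\big)\beta_0+\zeta Qv,\qquad \sigma^2=\|\beta_\star\|^2+\theta(1-\theta)(2-\mu)^2\sum_{i:\,y_i=-1}\|W_i\|^2 .\tag{5}$$

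**Proposition 4.6 (Closed form and alignment).** *Let $n_-$ be the number of negative labels and $k=\theta(1-\theta)n_-$.*

*(a) For every dataset, every $v$ and every $\lambda>0$,*
$$\mathbb E\min\{1,(\hat\beta^\top v-\mu)^2\}\le\frac{C(1+\mu^2)}{\rho_-^3\,k}.$$

*(b) Suppose $\|v\|\le L$. For fixed $\lambda$ and $L$, uniformly over datasets, $p$, $\theta$ and deterministic unit vectors $z$,*
$$\hat\beta^\top z=\beta_\star^\top z+O_P(n^{-1/2}),\qquad \hat\beta^\top v=\mu+O_P(n^{-1/2}),\qquad \|\hat\beta\|^2=\sigma^2+O_P(n^{-1/2}).$$
*Hence, for an independent $x_0\sim\mathcal N(0,I)$, the score $\hat\beta^\top(x_0+v)$ is conditionally Gaussian, with mean $\mu$ and variance $\sigma^2$ up to $O_P(n^{-1/2})$.*

**Corollary 4.7 (Random labels).** *Let the features and the trigger be arbitrary, with $\|v\|\le L$. Let the labels be independent uniform signs, independent of both. Put $\rho=\operatorname{tr}R^{\rm cl}/n$ and $s=\frac\theta2(1-\frac\theta2)$. Then, up to $O_P(n^{-1/2})$,*
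$$\zeta=\frac{\theta(1-\theta)\rho}{2(1+sq\rho)},\qquad \mu=q\zeta,$$
$$\sigma^2=\tfrac1n\operatorname{tr}(\hat\Sigma Q^2)\big[1-\theta^2-\theta(1-\theta)\mu+s\mu^2\big]+\zeta^2\,v^\top Q^2v .$$
*For isotropic Gaussian features, a deterministic trigger of fixed norm and $p/n\to c\in(0,\infty)$, these converge to the $\mu$ and $\sigma^2$ of Flynn and Granziol's main theorem.*

## 5 Proof sketch

Complete proofs are in the Appendix.

**Methods.** A leave-one-out argument needs a fresh random sample whose quadratic forms concentrate. A deterministic dataset has no such sample. We instead substitute the candidate $\tilde\beta$ into the normal equations and bound what remains. Write $E=[\xi_1v_1,\dots,\xi_nv_n]$. The poisoned data matrix is $Z=\bar X+E$, and the matrix of the normal equations is $A=\Gamma+ZZ^\top$.

**Step 1: Whitening.** A change of coordinates makes $G=I$. After it, $\|\bar X\|\le1$ whatever the data are.

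**Step 2: Stability.** Minimizing over the contribution of $\bar X$ gives $A\succeq ER_0E^\top$, where $R_0$ is a deterministic contraction with diagonal $(\rho_i)$. The right side concentrates around $\sum_i\rho_is_iv_iv_i^\top$. With (3), this gives $A\succeq I/(16K)$.

**Step 3: Cancellation.** In $A(\hat\beta-\tilde\beta)$, the large terms linear in $\xi$ cancel. One quadratic term has a large mean, and the weighted penalty in (2) is chosen to remove it. Five terms remain, each controlled by $\mathcal E$.

**Step 4: Gaussian law.** For fixed $x$, the score $\tilde\beta^\top x$ is a sum of independent terms, so Lindeberg's method applies. The Efron–Stein inequality shows that the average over $x$ hardly depends on $u$.

**Step 5: Closed forms.** For a common trigger, (2) reduces to two linear equations. The averaged and clean leverages differ by at most $2$ in total, so Theorem 4.2(c) lets us use the clean ones.

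## 6 Discussion and Examples

**Trigger strength and direction.** Suppose the clean model ignores the trigger, so that $\mu_0=0$. Then (4) becomes
$$\mu=\frac{q\kappa}{1+qr}.$$
If $\kappa>0$, the shift increases with $q=v^\top Qv$, which favours directions of low empirical variance. For $v=\alpha z$ with $z$ a unit vector, the alignment $\beta_\star^\top z=\mu/\alpha$ peaks at $\alpha^2=1/(r\,z^\top Qz)$. Flynn et al. (2026) found both effects for Gaussian mixtures. They hold on every dataset with $\mu_0=0$ and $\kappa>0$.

**A backdoor with the wrong sign.** When $\mu_0=0$, $v\neq0$ and $0<\theta<1$, the shift has the sign of $4\rho_--\mathcal L_0$. This can be negative.

Take balanced labels, and let $\Pi_0$ be the projection onto $\{\mathbf 1,y\}^\perp$. Let $X$ be $\sqrt n\,\Pi_0$ with a zero row appended, and let $v$ be the last basis vector. Then $\mu_0=0$, $q=1/\lambda$ and $R^{\rm cl}=\Pi-\Pi_0/(1+\lambda)$. So $\mathcal L_0=1$ and
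$$\kappa\to\theta(1-\theta)\Big(\frac\lambda{1+\lambda}-\frac12\Big).$$
For $\lambda<1$, the trigger pushes the score away from the target class. The other features absorb the flipped labels, and the trigger is learned as a marker of the source class. Even the sign of the shift therefore depends on the data.

**Proposition 6.1 (Sharpness).**

*(a) There are instances satisfying Assumptions 3.1–3.3 with $\lambda=L=M=1$ for which $\liminf\sqrt n\,\mathcal D>0$. This remains true if $\overline{\mathsf P}$ is replaced by any deterministic law.*

*(b) There is a family of instances with $\Gamma=nI$, $K=1$ and $\|v_i\|^2=n/N$, indexed by the divisors $N$ of $n$, with the following property. As $n\to\infty$, we have $\mathcal D\to0$ if $N/\log^2n\to\infty$, and $\liminf\mathcal D>0$ for every fixed $N$.*

In the second family the law holds for $\|v_i\|=o(\sqrt n/\log n)$ and fails at order $\sqrt n$. The range of trigger norms covered by Theorem 4.2 is thus sharp up to a logarithm.

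## 7 Limitations

The proofs use the squared loss and a fixed representation. They do not cover the other convex losses treated by Flynn et al. (2026), or learned features.

The indicators $u_i$ must be independent, and the triggers must be chosen before the indicators are drawn. Theorem 4.1 needs a third-moment bound on the test law. For other test laws, $\chi$ and $\ell_3$ have to be evaluated directly.

We do not claim that the dependence on $K$ or $\rho_-$ is optimal. The paper contains no experiments.

## 8 Conclusion

The Gaussian law for the poisoned ridge score extends, as an explicit Gaussian mixture, to arbitrary training data and sample-specific triggers. It holds at the optimal rate and is computed from one deterministic regression. Whether a similar surrogate exists for logistic loss on arbitrary data remains open.

## A Appendix

### A.1 Preliminaries

In A.1 and A.2 we make the substitutions
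$$\bar x_i\to G^{1/2}\bar x_i,\quad v_i\to G^{1/2}v_i,\quad x\to G^{1/2}x,\quad \Gamma\to G^{1/2}\Gamma G^{1/2},\quad \beta\to G^{-1/2}\beta .$$
They preserve all scores and all the scalars in Theorem 4.2, and they turn $\|\cdot\|_*$ into the Euclidean norm. If $s_i=0$ then $\xi_i=0$, so we may set $v_i=0$ and $\delta_i=t_i=0$ while keeping $\bar x_i$ and $\bar y_i$. We then have
$$\Gamma+\bar X\bar X^\top+S=I,\qquad \|v_i\|^2\le\varepsilon,\qquad \sum_is_i\|v_i\|^2=d .\tag{6}$$
In particular $\|\bar X\|\le1$ and $\|S\|\le1$. Recall that $E=[\xi_1v_1,\dots,\xi_nv_n]$, $Z=\bar X+E$ and $A=\Gamma+ZZ^\top$.

We use the following facts without comment. We have $s_i\le1/4$ and $\mathbb E|\xi_i|^j\le s_i$ for $j\ge2$. The variables $\xi_i\xi_j$ ($i<j$) and $\xi_i^2-s_i$ are centred and pairwise uncorrelated.

Besides the scalar Efron–Stein and bounded-difference inequalities, we need one published concentration result.

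**Lemma A.1 (Paulin, Mackey and Tropp, 2016, Theorem 4.2).** *Let $Y$ be a bounded, centred, symmetric matrix function of independent variables $\xi_1,\dots,\xi_n$. Let $Y^{(i)}$ be obtained by resampling $\xi_i$, and put $V=\frac12\sum_i\mathbb E[(Y-Y^{(i)})^2\mid\xi]$. For every integer $q\ge1$,*
$$(\mathbb E\operatorname{tr}Y^{2q})^{1/2q}\le\sqrt{2(2q-1)}\,(\mathbb E\operatorname{tr}V^q)^{1/2q}.$$

**Lemma A.2.** *Let $H$ be a deterministic symmetric $n\times n$ matrix with $\|H\|\le1$. Put $Y_H=EHE^\top-\sum_iH_{ii}s_iv_iv_i^\top$. Under (6), for $0<\gamma\le1$,*
$$\mathbb P(\|Y_H\|>\gamma)\le\min\big\{\varepsilon d/\gamma^2,\ 3n\exp(-c_0\gamma/\sqrt\varepsilon)\big\}.$$

Lemma A.2 is proved in A.8.

### A.2 Proof of Theorem 4.2

We work with general weights $\omega_i\in[0,1]$ in (2). Put $\mathcal E_\omega^2=\mathcal E^2+t_*^2\sum_is_i(\omega_i-\rho_i)^2$. This proves (c) together with (a) and (b). Define
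$$G_0=(\Gamma+\bar X\bar X^\top)^{-1},\qquad R_0=I-\bar X^\top G_0\bar X,\qquad R=I-\bar X^\top\bar X .$$
Then $0\preceq R_0\preceq R\preceq I$ and $(R_0)_{ii}=\rho_i$. Since $G_0\succeq I$ and $\bar X\bar X^\top\preceq G_0^{-1}=I-S$,
$$\sum_i(R_{ii}-\rho_i)^2\le\operatorname{tr}(R-R_0)=\operatorname{tr}\big((G_0-I)\bar X\bar X^\top\big)\le\operatorname{tr}(I-G_0^{-1})=d .\tag{7}$$

**Stability.** Let $\gamma=1/(10K)$ and $\Omega=\{\|Y_I\|\le\gamma,\ \|Y_{R_0}\|\le\gamma\}$. Lemma A.2 gives the stated bound on $\mathbb P(\Omega^c)$.

For every $z\in\mathbb R^n$,
$$\min_b\ \big\{b^\top\Gamma b+\|\bar X^\top b+z\|^2\big\}=z^\top R_0z .$$
Taking $z=E^\top\beta$ and $b=\beta$ shows that $A\succeq ER_0E^\top$. Also $A\succeq\Gamma$. On $\Omega$, (3) therefore gives $S\preceq K(2A+\gamma I)$.

Next, $\bar X\bar X^\top\preceq2ZZ^\top+2EE^\top$, and $EE^\top\preceq S+\gamma I$ on $\Omega$. By (6),
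$$I\preceq2A+3S+2\gamma I\preceq(2+6K)A+(3K+2)\gamma I\preceq8KA+\tfrac12I .$$
Hence, on $\Omega$, the minimizer is unique and
$$\|A^{-1}\|\le16K,\qquad \|A^{-1}Z\|\le\|A^{-1/2}\|\le4\sqrt K .\tag{8}$$

**The residual.** Let $g=(\xi_it_i)_{i\le n}$ and $h=\bar Xg$, so that $\tilde\beta=\bar\beta+h$. The definitions, the normal equation of (2), and (6) give, respectively,
$$y^{\rm pois}-Z^\top\tilde\beta=e+Rg-E^\top h,\qquad \Gamma\bar\beta=\bar Xe+\sum_i\omega_is_it_iv_i,\qquad \Gamma h=\bar XRg-Sh .$$
Now $A(\hat\beta-\tilde\beta)=Z(y^{\rm pois}-Z^\top\tilde\beta)-\Gamma\tilde\beta$. On substituting, the terms $\bar Xe$ and $\bar XRg$ cancel. Since $\mathbb E[ERg]=\sum_iR_{ii}s_it_iv_i$, we obtain
$$A(\hat\beta-\tilde\beta)=Ee+\big(ERg-\mathbb E[ERg]\big)+\sum_i(R_{ii}-\omega_i)s_it_iv_i+Sh-ZE^\top h .\tag{9}$$
We treat the five terms in order.

1. By independence, $\mathbb E\|Ee\|^2=\sum_is_ie_i^2\|v_i\|^2$.

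2. The second term equals
$$\sum_{i<j}R_{ij}\xi_i\xi_j(t_jv_i+t_iv_j)+\sum_iR_{ii}(\xi_i^2-s_i)t_iv_i .$$
Since $\sum_jR_{ij}^2\le1$, its mean square norm is at most
$$2\sum_{i\ne j}R_{ij}^2s_is_jt_j^2\|v_i\|^2+\sum_iR_{ii}^2s_it_i^2\|v_i\|^2\le t_*^2d .$$

3. The matrix with columns $\sqrt{s_i}\,v_i$ has norm $\|S\|^{1/2}\le1$. By (7), the squared norm of the third term is therefore at most
$$t_*^2\sum_is_i(R_{ii}-\omega_i)^2\le t_*^2d+2t_*^2\sum_is_i(\omega_i-\rho_i)^2 .$$

4. Since $S^2\preceq S$,
$$\mathbb E\|Sh\|^2\le\sum_js_jt_j^2\,\bar x_j^\top S\bar x_j\le t_*^2\operatorname{tr}(S\bar X\bar X^\top)\le t_*^2d .$$

5. For $j\ne l$ we have $\mathbb E[\xi_i^2\xi_j\xi_l]=0$. So
$$\mathbb E\|E^\top h\|^2=\sum_{i,j}(v_i^\top\bar x_j)^2t_j^2\,\mathbb E[\xi_i^2\xi_j^2]\le t_*^2\sum_is_i\|\bar X^\top v_i\|^2\le t_*^2d .$$

Multiply (9) by $A^{-1}$. Apply the first bound of (8) to the first four terms, and the second bound to the last. This gives $\mathbb E[\mathbf 1_\Omega\|\hat\beta-\tilde\beta\|^2]\le CK^2\mathcal E_\omega^2$, which is (a).

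**The law of the score.** We may assume that $\chi$ and $\ell_3$ are finite. Fix an admissible $\varphi$, and put
$$F(u)=\int\varphi(\tilde\beta^\top x)\,d\nu,\qquad\text{where}\quad \tilde\beta^\top x=\mu(x)+\sum_i\xi_if_i(x).$$
By (a) and the definition of $\chi$,
$$\mathbb E\Big|\int\varphi\,d\widehat{\mathsf P}-F\Big|\le2\,\mathbb P(\Omega^c)+CK\mathcal E_\omega\sqrt\chi .\tag{10}$$

For fixed $x$, replace the $\xi_i$ one at a time by independent $\mathcal N(0,s_i)$ variables. The first two moments agree, and both third absolute moments are at most $s_i$. By Taylor's theorem, step $i$ changes the expectation of $\varphi$ by at most $s_i|f_i(x)|^3/3$. Summing and integrating over $x$ gives
$$\Big|\mathbb EF-\int\varphi\,d\overline{\mathsf P}\Big|\le\ell_3 .\tag{11}$$

It remains to bound the variance of $F$. Let $D_i=F|_{u_i=1}-F|_{u_i=0}$. The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_is_i\,\mathbb ED_i^2$. Expanding $\varphi$ at the realized score,
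$$|D_i|\le|b_i|+\tfrac12\int f_i^2\,d\nu,\qquad b_i=\int\varphi'(\tilde\beta^\top x)f_i(x)\,d\nu .$$
For a unit vector $z\in\mathbb R^n$,
$$\Big|\sum_iz_ib_i\Big|\le\sqrt\chi\,\Big\|\sum_iz_it_i\bar x_i\Big\|\le t_*\sqrt\chi ,$$
so $\sum_ib_i^2\le t_*^2\chi$. Also $\int f_i^2d\nu\le t_*^2\chi$, and Jensen's inequality then gives $(\int f_i^2d\nu)^2\le t_*\sqrt\chi\int|f_i|^3d\nu$. Hence
$$\operatorname{Var}F\le\tfrac12t_*^2\chi+\tfrac12t_*\sqrt\chi\,\ell_3\le(t_*\sqrt\chi+\ell_3)^2 .$$
Together with (10) and (11), this proves (b). ∎

### A.3 Proof of Theorem 4.1

We return to the original coordinates. The triggers have no intercept coordinate, and $G^{-1}\succeq\Gamma$. Therefore
$$v_i^\top Gv_i=\sup_\beta\big\{2v_i^\top\beta-\|\beta\|_*^2\big\}\le\frac{L^2}{n\lambda},\qquad S\preceq\frac{L^2}{4\lambda}\Gamma .$$
So $\varepsilon\le L^2/(n\lambda)$, $d\le L^2/(4\lambda)$ and $K\le1+L^2/(4\lambda)$.

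For any weights in $[0,1]$, the objective (2) at $\beta=0$ is at most
$$\sum_i(\bar y_i^2+s_i\delta_i^2)=\sum_i\mathbb E(y_i^{\rm pois})^2\le n .$$
Writing $\bar\beta'$ for the slope part of $\bar\beta$, we get
$$\|e\|^2\le n,\qquad \|\bar\beta'\|\le\lambda^{-1/2},\qquad t_*\le2+L\lambda^{-1/2}.\tag{12}$$
Thus $K$, $\mathcal E$ and $t_*$ are $O(1)$, and $\mathbb P(\Omega^c)=O(1/n)$. The constants depend only on $\lambda$ and $L$.

Let $\bar x_{\rm av}$ be the average of the $\bar x_i$. Its slope part is within distance $L$ of $x'_{\rm av}$. Since $\|\beta\|_*^2\ge n\lambda\|\beta'\|^2+n(\beta^\top\bar x_{\rm av})^2$,
$$\|\beta^\top x\|_{L^3(\nu)}\le|\beta^\top\bar x_{\rm av}|+(M+L)\|\beta'\|\le\frac{M_1}{\sqrt n}\|\beta\|_*,\qquad M_1=1+\frac{M+L}{\sqrt\lambda}.$$
This gives $\chi\le M_1^2/n$. Since $\|G\bar x_i\|_*\le1$, it also gives $\ell_3\le t_*^3M_1^3/\sqrt n$. Theorem 4.2(b) finishes the proof. The resulting constant is nonincreasing in $\lambda$. ∎

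### A.4 Proof of Proposition 4.6

We apply Theorem 4.2(c) with the clean weights $\omega_i=R^{\rm cl}_{ii}$.

**Comparison with the clean data.** In this paragraph $X$ includes the intercept row. The right block column of
$$\begin{pmatrix}\Gamma&-X\\X^\top&I\end{pmatrix}^{-1}\quad\text{is}\quad\begin{pmatrix}(\Gamma+XX^\top)^{-1}X\\ I-X^\top(\Gamma+XX^\top)^{-1}X\end{pmatrix}.$$
The lower block is $R^{\rm cl}$, and the slope rows of the upper block form $W$.

The difference $\bar X-X$ has rank at most one. Replacing $X$ by $\bar X$ therefore changes the block matrix, and so its inverse, by rank at most two. The lower block lies between $0$ and $I$ before and after the change. Its change thus has nuclear norm at most $2$, and
$$\sum_i(\omega_i-\rho_i)^2\le\sum_i|\omega_i-\rho_i|\le2 .\tag{13}$$

Let $\bar W$ consist of the slope rows of $G\bar X$. Replacing also $\Gamma$ by $\Gamma+S$ shows that $\bar W-W$ has rank at most three. We have $\|\Gamma^{1/2}G\bar X\|\le\|\Gamma^{1/2}G^{1/2}\|\,\|G^{1/2}\bar X\|\le1$, and the same bound holds for the clean data. Hence
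$$\|W\|,\ \|\bar W\|\le(n\lambda)^{-1/2},\qquad \|\bar W-W\|_F^2\le12/(n\lambda).\tag{14}$$

**Solving the surrogate.** Let $\beta$ be the slope of the surrogate solution. For now, define
$$\mu=\beta^\top v,\qquad t=2-\mu,\qquad \alpha=1-\tfrac{\theta t}2,\qquad \zeta=\theta(1-\theta)\rho_-t-\tfrac\theta{2n}y^\top e .$$
Since $\theta_i=\theta(1-y_i)/2$, the normal equations are $\mathbf 1^\top e=0$ and $n\lambda\beta=Xe+n\zeta v$. The residual is $e=\Pi(\alpha y-X^\top\beta)$. It follows that
$$\beta=\alpha\beta_0+\zeta Qv,\qquad \tfrac1ny^\top e=\alpha\mathcal L_0-\zeta\mu_0 .$$
Insert these into the definitions of $\mu$ and $\zeta$, using $\alpha=1-\theta+\theta\mu/2$. This gives
$$a\mu-q\zeta=(1-\theta)\mu_0,\qquad r\mu+a\zeta=\kappa .$$
The determinant $a^2+qr$ is positive. Indeed, $a=0$ forces $\theta>0$, $v\ne0$ and $\beta_0\ne0$, so that $q>0$ and $\mathcal L_0>0$. The solution is (4), and $\beta=\beta_\star$. The slope of $\tilde\beta$ is therefore $\beta_\star+t\bar W\xi$.

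**Part (a).** We may assume $k>0$. If $n\rho_-\le4$, then $\rho_-^3k\le1$ and the claim is trivial. Otherwise (13) gives $\sum_{y_i=-1}\rho_i\ge n\rho_-/2$. Since $S=kvv^\top$, we get
$$K\le2/\rho_-,\qquad \varepsilon\le1/k,\qquad d\le1 .$$
The bound $\|e\|^2\le n$ in (12) does not depend on the trigger norm. With (13) and $\rho_-\le n_-/n$, it gives $\mathcal E_\omega^2\le2t^2+1/\rho_-$. Finally,
$$\big(v^\top(\hat\beta-\tilde\beta)\big)^2\le\varepsilon\|\hat\beta-\tilde\beta\|_*^2,\qquad \mathbb E(v^\top\tilde\beta-\mu)^2\le t^2\|\bar X^\top Gv\|^2\le t^2\varepsilon,$$
and $\mathbb P(\Omega^c)\le CK^2/k$. Combining these with Theorem 4.2(a) proves the claim.

**Part (b).** By A.3 and (13), the quantities $K$, $\mathcal E_\omega$, $t$ and $\|\beta_\star\|$ are $O(1)$, and $\mathbb P(\Omega^c)=O(1/n)$. The Euclidean norm of a slope is at most $(n\lambda)^{-1/2}\|\cdot\|_*$. Theorem 4.2(a) and (14) then give
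$$\|\hat\beta-\beta_\star-tW\xi\|=O_P(n^{-1/2}).$$
For deterministic $z$ we have $\operatorname{Var}(z^\top W\xi)\le\|z\|^2/(n\lambda)$. This proves the first two claims, and it controls the cross term in $\|\beta_\star+tW\xi\|^2$. For the last claim, note that $\|W\xi\|\le\lambda^{-1/2}$ and
$$\mathbb E\|W\xi\|^2=\theta(1-\theta)\sum_{y_i=-1}\|W_i\|^2,\qquad \operatorname{Var}\|W\xi\|^2\le\|W^\top W\|_F^2\le\frac1{n\lambda^2}.\qquad∎$$

### A.5 Proof of Corollary 4.7

Condition on $X$ and $v$. The six quantities
$$\mu_0,\quad \beta_0^\top Qv,\quad \mathcal L_0,\quad \rho_-,\quad \|\beta_0\|^2,\quad \sum_{y_i=-1}\|W_i\|^2$$
are polynomials of degree at most two in independent signs. Their means are, respectively,
$$0,\quad0,\quad\rho,\quad\rho/2,\quad\|W\|_F^2,\quad\|W\|_F^2/2 .$$
By (14) and $\|R^{\rm cl}\|\le1$, each has variance $O(1/n)$.

Up to $O_P(n^{-1/2})$, we thus have $a=1$, $r=s\rho$ and $\kappa=\theta(1-\theta)\rho/2$. Substitute these in (4) and (5). The stated formulas follow from $\|W\|_F^2=\operatorname{tr}(\hat\Sigma Q^2)/n$ and the identity
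$$\big(1-\theta+\tfrac{\theta\mu}2\big)^2+\tfrac12\theta(1-\theta)(2-\mu)^2=1-\theta^2-\theta(1-\theta)\mu+s\mu^2 .$$

Now let the features be isotropic Gaussian. Write $m$ and $m'$ for the Marčenko–Pastur Stieltjes transform and its derivative at $-\lambda$. The Marčenko–Pastur equation and its derivative read
$$1-\lambda m=\frac m{1+cm},\qquad m-\lambda m'=\frac{m'}{(1+cm)^2}.$$
By the Marčenko–Pastur law and rotational invariance, in probability,
$$q\to\|v\|^2m,\quad v^\top Q^2v\to\|v\|^2m',\quad \rho\to\frac1{1+cm},\quad \tfrac1n\operatorname{tr}(\hat\Sigma Q^2)\to c(m-\lambda m').$$

Put $\tau^2=s\|v\|^2$, $B=1+\tau^2(1-\lambda m)$ and $w=\theta(1-\theta)^2/(2-\theta)$. In the limit,
$$\mu=\frac{\theta(1-\theta)m\|v\|^2}{2(1+cm)B}=\frac{\theta(1-\theta)}{2s}\Big(1-\frac1B\Big).$$
Consequently $s\mu^2-\theta(1-\theta)\mu=w(B^{-2}-1)$ and $\zeta^2\|v\|^2m'=(m-\lambda m')\,w\tau^2/B^2$. Therefore
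$$\sigma^2=c(m-\lambda m')\Big[1-\theta^2+w\Big(\frac{1+\tau^2/c}{B^2}-1\Big)\Big].$$
The companion transform $\tilde m(z)=cm(z)-(1-c)/z$ satisfies $\tilde m-\lambda\tilde m'=c(m-\lambda m')$ and $1-\lambda\tilde m=c(1-\lambda m)$ at $z=-\lambda$. With these substitutions, the last two displays are the formulas of Flynn and Granziol. ∎

### A.6 Proof of Remark 4.5

We work with slope coordinates. Take a thin singular value decomposition $X_\perp=UDV^\top$. Since $X_\perp\mathbf 1=0$, the hypothesis gives $VV^\top=\Pi$ and $D^2\succeq2n\lambda_0I$. Define
$$J=I-UU^\top+UD(D^2-n\lambda_0I)^{-1/2}U^\top .$$
Then $I\preceq J\preceq\sqrt2\,I$, and $J$ fixes every trigger. So $Z_1=J^{-1}Z$ is the poisoned data matrix for the features $J^{-1}x_i'$ and the same triggers. Moreover, $Z^\top Z=Z_1^\top Z_1+n\lambda_0\Pi$.

The fit with data $Z$ and penalty $\lambda\ge0$ has slope $Z\alpha$ and intercept $b$, where
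$$(Z^\top Z+n\lambda I)\alpha+b\mathbf 1=y^{\rm pois},\qquad \mathbf 1^\top\alpha=0 .$$
For $\lambda=0$ this is the minimum-norm interpolator. Because $\Pi\alpha=\alpha$, the same pair $(\alpha,b)$ solves the system for $Z_1$ with penalty $\lambda+\lambda_0$.

The original score at $x'$ therefore equals the new score at $Jx'$. Theorem 4.1 applies to the new problem with constant at most $C(\lambda_0,L,\sqrt2M)$. ∎

### A.7 Proof of Proposition 6.1

In both parts, $y_i=-1$, $\delta_i=2$ and $\theta_i=1/2$ for all $i$.

(a) Take one slope coordinate, with $x_i'=0$, $v_i'=1$ and $\lambda=1$. Let $\nu$ be the point mass at $x'=1$. If $\bar u$ is the poisoned fraction, the score is
$$F(\bar u)=2\bar u-1+\frac{2\bar u(1-\bar u)^2}{1+\bar u(1-\bar u)} .$$
We have $F(1/2)=1/5$ and $F'(1/2)=8/5$. By the central limit theorem, $\sqrt n\,(\sin F(\bar u)-\sin\frac15)$ has a nondegenerate Gaussian limit. Hence $\liminf\sqrt n\,\inf_{z\in\mathbb R}\mathbb E|\sin F(\bar u)-z|>0$. Taking $\varphi=\sin$ proves the claim.

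(b) Use no intercept. Split the $n=pN$ samples into $p$ groups of size $N$, and take $x_i=0$ and $\Gamma=nI$. In group $j$, the trigger is $\sqrt p$ times the $j$th basis vector. Let $\nu$ be uniform on the $p$ triggers. Then $\bar X\bar X^\top=S=\frac n4I$, and
$$K=1,\qquad \varepsilon=\frac2{3N},\qquad d=\frac p6,\qquad \chi=\frac2{3n},\qquad \rho_i=\rho:=1-\frac1{5N}.$$

Solving (2) gives $\mu(x)=\mu:=2\rho/(5+\rho)$ on the support of $\nu$. So $t_i=2-\mu$ and $e_i=-\mu/2$. The function $f_i$ equals $(2-\mu)/(3N)$ at the trigger of sample $i$, and vanishes at the other triggers. Theorem 4.2(b) gives
$$\mathcal D\le CN^{-1/2}+Cn\exp(-c_0\sqrt N),$$
which tends to zero if $N/\log^2n\to\infty$.

The actual score at trigger $j$ is $B_j/(N+B_j)$, where the $B_j\sim\mathrm{Bin}(N,1/2)$ are independent. For fixed $N$, the law $\widehat{\mathsf P}$ converges in probability to the discrete law of $B_1/(N+B_1)$. But $\overline{\mathsf P}$ is the fixed nondegenerate Gaussian $\mathcal N(\mu,(2-\mu)^2/(36N))$. Some admissible $\varphi$ separates these two laws, so $\liminf\mathcal D>0$. ∎

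### A.8 Proof of Lemma A.2

If $\varepsilon=0$ then $Y_H=0$, so assume $\varepsilon>0$.

**Second moment.** We have
$$Y_H=\sum_{i<j}H_{ij}\xi_i\xi_j(v_iv_j^\top+v_jv_i^\top)+\sum_iH_{ii}(\xi_i^2-s_i)v_iv_i^\top .$$
The terms are uncorrelated and $\sum_jH_{ij}^2\le1$. So
$$\mathbb E\|Y_H\|_F^2\le2\sum_{i\ne j}H_{ij}^2s_is_j\|v_i\|^2\|v_j\|^2+\sum_iH_{ii}^2s_i\|v_i\|^4\le\varepsilon d .$$
Markov's inequality gives the first bound.

**Higher moments.** Let $b_i$ be column $i$ of $EH$, and put $b_*=\max_i\|b_i\|$. Resampling $\xi_i$ changes it by some $\Delta_i$, with $|\Delta_i|\le1$ and $\mathbb E[\Delta_i^2\mid\xi]=\xi_i^2+s_i\le1$. The resulting change in $Y_H$ is
$$\Delta_i(v_ib_i^\top+b_iv_i^\top)+\Delta_i^2H_{ii}v_iv_i^\top .$$
For any three matrices of the same size, $(\sum_jM_j)(\sum_jM_j)^\top\preceq3\sum_jM_jM_j^\top$. The square of the change is therefore at most
$$3\Delta_i^2\big[(\|b_i\|^2+\varepsilon)v_iv_i^\top+\varepsilon\,b_ib_i^\top\big].$$
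We have $\sum_i(\xi_i^2+s_i)v_iv_i^\top=EE^\top+S$, $\sum_ib_ib_i^\top=EH^2E^\top$ and $\|E\|^2\le1+\|Y_I\|$. The matrix $V$ of Lemma A.1 thus satisfies
$$\|V\|\le3(b_*^2+\varepsilon)(2+\|Y_I\|).\tag{15}$$

Next, $\mathbb E\|b_i\|\le\sqrt\varepsilon$, and changing $u_j$ changes $\|b_i\|$ by at most $|H_{ij}|\sqrt\varepsilon$. The bounded-difference inequality gives
$$\mathbb P\big(\|b_i\|>(1+z)\sqrt\varepsilon\big)\le\exp(-2z^2)\qquad(z\ge0).$$
Let $q$ be an integer with $q\ge\max(1,\log n)$ and $q\sqrt\varepsilon\le1$. Summing moments over $i$ gives $(\mathbb Eb_*^{4q})^{1/4q}\le C\sqrt{q\varepsilon}$.

Put $N_H=(\mathbb E\|Y_H\|^{2q})^{1/2q}$. The range of $V$ lies in the span of the $v_i$, so $\operatorname{tr}V^q\le n\|V\|^q$. Lemma A.1, (15) and the Cauchy–Schwarz inequality give
$$N_H\le Cq\sqrt\varepsilon\,(2+N_I)^{1/2}.$$
Taking $H=I$ shows that $N_I$ is bounded by an absolute constant. Hence $N_H\le C_1q\sqrt\varepsilon$ for every $H$, with an absolute $C_1\ge1$.

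Finally, choose $q=\lfloor\gamma/(3C_1\sqrt\varepsilon)\rfloor$, which satisfies $q\sqrt\varepsilon\le1$. If $q\ge\max(1,\log n)$, Markov's inequality gives $\mathbb P(\|Y_H\|>\gamma)\le3^{-2q}$. Otherwise $n\exp(-q)\ge1$. In both cases,
$$\mathbb P(\|Y_H\|>\gamma)\le n\exp(-q)\le3n\exp\Big(-\frac\gamma{3C_1\sqrt\varepsilon}\Big).\qquad∎$$
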